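# A short proof of the maxiset theorem for linear procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Rivoirard's characterization of the maxisets of linear procedures in the heteroscedastic white noise model. A random cut-off reduces general weights to projection weights, for which the required bias bound is the definition of the maxiset. The theorem is obtained at full strength and with explicit constants.

*Key words:* Besov spaces, heteroscedastic white noise model, linear estimators, maxisets, random cut-off

## 1 Introduction

A minimax theorem starts from a class of signals and looks for the best rate of convergence. A maxiset theorem starts from a procedure and a rate, and looks for all the signals that the procedure estimates at that rate. This second point of view was developed by Kerkyacharian and Picard (1993, 2000), who showed in particular that linear density estimators lead to Besov spaces. Rivoirard (2004) obtained the corresponding result for the observations

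$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad \xi_k\overset{iid}{\sim}\mathcal N(0,1),\quad k\in\mathbb N^*, \tag{1}$$

and the estimators

$$\hat\theta^{\lambda}=(\lambda_kx_k)_{k\in\mathbb N^*} \tag{2}$$

with deterministic weights. His main theorem (Theorem 2 of that paper) states that, if the weights pass suitably from large to small values around an index $m$, then the weighted $l_p$-risk is $O(m^{-s})$ exactly when the tails of $\theta$ decay at this rate.

Statements of the same kind are called converse results in regularization theory: see Neubauer (1997), Albani, Elbau, de Hoop and Scherzer (2016, Proposition 2.3) and Hohage and Weidling (2017, Theorem 3.3). They concern Hilbert norms, and the last two rest on a Stieltjes integration by parts and on a pointwise condition that excludes some of Rivoirard's weights (see section 3). Still for $p=2$, Ermakov (2017) computed worst-case risks over these maxisets by summation by parts. The simplest earlier proof of the full theorem that we know is the original one.

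That proof is already brief. In each direction, it compares the risk with the bias at the price of a noise term. It then splits the bias at $m$ and bounds the low frequencies by an inequality, given without details, whose verification takes a summation by parts, the removal of a boundary term and an estimate for differences of $p$-th powers. We simplify both directions.

- For necessity, the noise need not be estimated at all. Jensen's inequality gives the result in one line, and the hypothesis on the noise levels drops out.
- For sufficiency, the $p$-th power of the whole bias is bounded by one tail of $\theta$, taken from a random index and averaged. There is no summation by parts and no boundary term. Rivoirard's technical hypothesis on the weights is simply a moment bound for this index.

The tools are classical. Bounding a risk from below by the bias is standard, and so is viewing monotone weights as a mixture of projections, for instance in model averaging (see Hansen (2007)). Our random index is a probabilistic form of the layer cake formula (see Lieb and Loss (2001), Theorem 1.13), which takes over the role of summation by parts. The point is to represent $(1-\lambda_k)^p$, rather than $1-\lambda_k$, as a probability, so that nothing is lost in the hypotheses.

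Section 2 fixes the model and the spaces. Section 3 contains the theorem and its proof, followed by a proof of the companion result for the $L_p$-risk, whose proof is omitted in Rivoirard (2004).

## 2 Model and approximation spaces

In (1), $\varepsilon>0$ and the positive numbers $\sigma_k$ are known, and $\theta=(\theta_k)_{k\in\mathbb N^*}$ is an unknown real sequence. We fix $1\le p<\infty$, $0<s<\infty$ and a non negative measure $\mu$ on $\mathbb N^*$.

**Definition 1** *For $u>0$, let*

$$\tau_\theta(u)=\sum_{k\ge u}\mu(k)|\theta_k|^p,\qquad\text{and let}\qquad \|\theta\|=\sup_{u>0}\,u^{s}\,\tau_\theta(u)^{1/p}.$$

*The space $B^s_{p,\infty}(\mu)$ consists of the sequences with $\|\theta\|<\infty$. Similarly, if $\mathcal E=(\psi_k)_{k\in\mathbb N^*}$ is a Schauder basis of the real space $L_p(D)$, with $D=[0,1]^d$ or $D=\mathbb R^d$, then $\mathcal B^s_{p,\infty}(D,\mathcal E)$ consists of the functions $f=\sum_k\theta_k\psi_k$ with*

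$$\sup_{u>0}\,u^s\Big\|\sum_{k\ge u}\theta_k\psi_k\Big\|_{L_p}<\infty .$$

The tails are constant for $0<u\le1$, so both suprema can be restricted to $u\ge1$.

**Notations:** We write $\gamma_p=(\mathbb E|\xi_1|^p)^{1/p}$, and we agree that $\inf\emptyset=\infty$, $\tau_\theta(\infty)=0$ and $1/\infty=0$. Sums of non negative terms are allowed to be infinite.

## 3 Maxisets and random cut-offs

The risk of the estimator (2) is

$$R_{p,\mu}(\hat\theta^\lambda)=\Big(\sum_{k}\mu(k)\,\mathbb E|\lambda_kx_k-\theta_k|^p\Big)^{1/p}.$$

The following is Theorem 2 of Rivoirard (2004), with the same hypotheses and with the constants made explicit.

**Theorem 1** *For each $m>0$, let $1=\lambda_0(m)\ge\lambda_1(m)\ge\lambda_2(m)\ge\dots\ge0$. Assume that, for some constants $\tilde C<1$ and $C_s<\infty$,*

- *$(A_1)$: $\lambda_k(m)\le\tilde C$ whenever $k\ge m$,*
- *$(A_2)$: for every $m>1$,*
$$\sum_{1\le k<m}\big(\lambda_{k-1}(m)-\lambda_k(m)\big)\big(1-\lambda_k(m)\big)^{p-1}\Big(\frac mk\Big)^{ps}\le C_s .$$

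*Let $(m_\varepsilon)_{\varepsilon>0}$ be positive numbers such that*

- *$(M)$: the map $\varepsilon\mapsto m_\varepsilon$ is continuous, takes a value at most $1$, and tends to $+\infty$ as $\varepsilon\to0$,*

*and such that, for some $T_1<\infty$ and all $\varepsilon>0$,*

$$(\varepsilon m_\varepsilon^s)^p\sum_k\mu(k)\sigma_k^p\lambda_k(m_\varepsilon)^p\le T_1. \tag{3}$$

*Then*

$$S(\theta)=\sup_{\varepsilon>0}\,m_\varepsilon^{s}\,R_{p,\mu}(\hat\theta^{\lambda(m_\varepsilon)})$$

*is finite if and only if $\theta\in B^s_{p,\infty}(\mu)$. More precisely,*

$$(1-\tilde C)\,\|\theta\|\ \le\ S(\theta)\ \le\ (1+pC_s)^{1/p}\,\|\theta\|+\gamma_pT_1^{1/p}. \tag{4}$$

**Proof of Theorem 1:** Fix $\varepsilon$, and write $m=m_\varepsilon$, $\lambda_k=\lambda_k(m)$, $R$ for the risk and $b=\big(\sum_k\mu(k)(1-\lambda_k)^p|\theta_k|^p\big)^{1/p}$ for the bias. Since $\lambda_kx_k-\theta_k=-(1-\lambda_k)\theta_k+\varepsilon\sigma_k\lambda_k\xi_k$, Jensen's inequality on the left, and Minkowski's inequality with (3) on the right, give

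$$b\le R\le b+\gamma_pT_1^{1/p}m^{-s}. \tag{5}$$

By $(A_1)$, $(1-\tilde C)\,\tau_\theta(m)^{1/p}\le b$. By $(M)$, $m_\varepsilon$ takes every value in $[1,\infty)$. This proves the lower bound in (4).

Now let $\|\theta\|<\infty$. Take a random variable $U$ with density $pt^{p-1}$ on $[0,1]$, and define the cut-off

$$N=\inf\{k\ge1:\ U<1-\lambda_k\}.$$

Then $(1-\lambda_k)^p=\mathbb P(U<1-\lambda_k)\le\mathbb P(N\le k)$. Multiplying by $\mu(k)|\theta_k|^p$ and summing over $k$, we get

$$b^p\le\mathbb E\,\tau_\theta(N)\le\|\theta\|^p\,\mathbb E\,N^{-ps}. \tag{6}$$

If $N=k$, then $U$ lies in $[1-\lambda_{k-1},1-\lambda_k)$, an interval of length $\lambda_{k-1}-\lambda_k$ on which its density is at most $p(1-\lambda_k)^{p-1}$. Hence

$$\mathbb E\Big(\frac mN\Big)^{ps}\le1+p\sum_{1\le k<m}(\lambda_{k-1}-\lambda_k)(1-\lambda_k)^{p-1}\Big(\frac mk\Big)^{ps}\le1+pC_s, \tag{7}$$

the sum being empty if $m\le1$. The upper bound in (4) follows from (5), (6) and (7). □

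The proof is complete, and the rest of this section consists of complements.

**Remark 1** *The lower bound in (4) uses neither (3) nor $(A_2)$. Moreover, the same proof applies to arbitrary weights in $[0,1]$, monotone or not, if $\lambda_{k-1}-\lambda_k$ is replaced by its positive part in $(A_2)$ and (7).*

**Remark 2** *If $0<\mu(k)<\infty$ for all $k$, then $(A_2)$ is necessary for the conclusion of Theorem 1. Indeed, define $\theta^*$ by $\mu(k)|\theta^*_k|^p=k^{-ps}-(k+1)^{-ps}$. (For $p=2$, this is the extremal signal of Ermakov (2017).) Then $\tau_{\theta^*}(k)=k^{-ps}$ for all $k\in\mathbb N^*$ and $\|\theta^*\|=1$. For monotone weights, $\mathbb P(N\le k)=(1-\lambda_k)^p$, so both inequalities in (6) are equalities at $\theta^*$. Furthermore,*

$$\mathbb P(N=k)=(1-\lambda_k)^p-(1-\lambda_{k-1})^p\ge(\lambda_{k-1}-\lambda_k)(1-\lambda_k)^{p-1}.$$

*Under $(M)$, the sum in $(A_2)$ is therefore at most $\mathbb E(m/N)^{ps}=m^{ps}b^p\le S(\theta^*)^p$ for every $m>1$.*

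For the usual weights, the cut-off even spares us the verification of $(A_2)$. Suppose that, for some $A>0$ and $\alpha>s$,

$$1-\lambda_k(m)\le A\,(k/m)^\alpha,\qquad k\in\mathbb N^*,\ m>0. \tag{8}$$

This holds with $A=1$ for the projection weights $\mathbf 1_{k<m}$, the Tikhonov-Phillips weights $(1+(k/m)^\alpha)^{-1}$ and the Pinsker weights $(1-(k/m)^\alpha)_+$. By definition of $N$, we then have $U<A(N/m)^\alpha$, and (7) can be replaced by

$$\mathbb E\Big(\frac mN\Big)^{ps}\le\mathbb E\Big(\frac AU\Big)^{ps/\alpha}=A^{ps/\alpha}\,\frac{\alpha}{\alpha-s}.$$

Condition (8) is the form taken here by the qualification condition of Albani et al. (2016) and Hohage and Weidling (2017). It does not cover all the weights of Theorem 1. For example, let $\varphi(u)=u^s(1+\log(1/u))^{-2}$ on $(0,1]$, with $\varphi(0)=0$, and let $\lambda_k(m)=1-\varphi(\min(k/m,1))$. Taking $k=1$ and $m\to\infty$ shows that (8) fails for every $\alpha>s$. Yet $(A_1)$ holds with $\tilde C=0$. Since $\varphi$ is increasing and $\varphi(u)\le u^s$, the sum in $(A_2)$ is at most $\int_0^1u^{-s}\varphi'(u)\,du=s+1$.

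We finally turn to the estimation of $f=\sum_k\theta_k\psi_k\in L_p(D)$ with projection weights. The next statement contains Theorem 3 of Rivoirard (2004). There, $1<p<\infty$, $\mathcal E$ is a wavelet basis, and (9) is the case of exponent $2$ of the assumed superconcentration inequality.

**Theorem 2** *Let $\mathcal E$ be as in Definition 1, and let $(m_\varepsilon)$ satisfy $(M)$. Assume that there are constants $K$ and $T_2$ such that, for every finite non empty $F\subset\mathbb N^*$ and every $\varepsilon>0$,*

$$\Big\|\Big(\sum_{k\in F}|\sigma_k\psi_k|^2\Big)^{1/2}\Big\|_{L_p}\le K\,\Big\|\max_{k\in F}|\sigma_k\psi_k|\Big\|_{L_p}, \tag{9}$$

$$(\varepsilon m_\varepsilon^s)^p\sum_{k<m_\varepsilon}\sigma_k^p\|\psi_k\|_{L_p}^p\le T_2 .$$

*Put $\hat f_\varepsilon=\sum_{k<m_\varepsilon}x_k\psi_k$. Then $\sup_{\varepsilon>0}m_\varepsilon^s\big(\mathbb E\|\hat f_\varepsilon-f\|_{L_p}^p\big)^{1/p}$ is finite if and only if $f\in\mathcal B^s_{p,\infty}(D,\mathcal E)$.*

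**Proof of Theorem 2:** With $m=m_\varepsilon$, we have $\hat f_\varepsilon-f=Z-g_m$, where $g_m=\sum_{k\ge m}\theta_k\psi_k$ and $Z=\varepsilon\sum_{k<m}\sigma_k\xi_k\psi_k$. At each point $y$, $Z(y)$ is a centered Gaussian variable with variance $\varepsilon^2\sum_{k<m}\sigma_k^2\psi_k(y)^2$. Using (9) and bounding a maximum of $p$-th powers by their sum, we get

$$\mathbb E\|Z\|_{L_p}^p=(\gamma_p\varepsilon)^p\int_D\Big(\sum_{k<m}|\sigma_k\psi_k|^2\Big)^{p/2}\le(\gamma_pK\varepsilon)^p\sum_{k<m}\sigma_k^p\|\psi_k\|_{L_p}^p\le(\gamma_pK)^pT_2\,m^{-ps}.$$

As in (5), the inequalities of Jensen and Minkowski now give

$$\|g_m\|_{L_p}\le\big(\mathbb E\|\hat f_\varepsilon-f\|_{L_p}^p\big)^{1/p}\le\|g_m\|_{L_p}+\gamma_pKT_2^{1/p}m^{-s}.$$

Multiply by $m^s$ and take the supremum over $\varepsilon$. Since $m_\varepsilon$ takes every value in $[1,\infty)$, the result follows. □
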